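# Two-Layer Linear Auto-Regressive Models Estimate Reversible Latent States from a Cube-Root Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-regressive model reads $L$ past outputs and is trained to predict the next $H$. How large must $H$ be before good prediction forces its hidden layer to contain the Kalman state estimate? Existing guarantees need a horizon that grows with the state dimension, and a sample size governed by the smallest Hankel singular value. We show that both requirements disappear when the latent dynamics are reversible in time. First, over all reversible systems, the worst-case error of a linear probe at excess risk $\epsilon$ is $(\epsilon+e^{-H})^{\Theta(\sqrt{H/L})}$ for $H\ll L$, up to constant factors. An optimal predictor must therefore encode the state exactly when $H\gg L^{1/3}$, whatever the state dimension and without any observability assumption. Second, for $H>L$, empirical risk minimization attains probe error $O(T^{-1/2})$ from $T$ samples, which is minimax optimal. Finally, for irreversible systems the error acquires an additive term proportional to the entropy production, and no learner can avoid it.

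## 1 Introduction

A common test of whether a sequence model has learned the state of its environment is to regress that state on the hidden activations. Sattar et al. [SCM+26] justified this test for partially observed linear systems. They proved that the hidden layer of a trained two-layer linear model is close to a linear image of the Kalman estimate. With $n$ states and $m$ outputs, their theorem needs an observability matrix of full column rank, hence $mH\ge n$. It also needs $T\gtrsim\sigma_n^{-2}$, where $\sigma_n$ is the smallest Hankel singular value. Both conditions are prohibitive for a finely discretized heat equation with a few sensors.

Some condition is necessary. A state coordinate that records yesterday's signal and never affects another output is easy to estimate, yet a predictor has no reason to store it. This obstruction depends on the direction of time, since the coordinate is correlated with the past but not with the future. We therefore ask:

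*If the latent dynamics look the same forward and backward in time, does prediction force state estimation? If so, how far ahead must a model predict, compared with how far it looks back?*

Symmetry suggests $H\approx L$, and Chebyshev approximation improves this to roughly $\sqrt L$. The correct answer is $L^{1/3}$. We prove the following.

- We give matching upper and lower bounds on the worst-case probe error in terms of $L$, $H$ and the excess risk. Neither the state dimension nor an observability constant appears (Section 4.1).
- We extend the upper bound to the steady-state Kalman filter with collocated inputs. The relaxation time then takes the place of $L$ (Section 4.2).
- For arbitrary stable systems and $H>L$, we bound the probe error by the excess risk and the entropy production (Section 4.3). The resulting finite-sample rate is minimax optimal (Section 4.4).

All proofs are in the appendices.

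## 2 Related Work

The closest work is [SCM+26], whose architecture, loss and linear probe we adopt. Like the finite-sample theory of Ho–Kalman and subspace methods [OO21, TP19, HZR+25], it perturbs a rank-$n$ factorization and pays for the smallest singular value. Sun, Li and Mo [SLM23] showed that, for real poles, the condition number of the observability matrix is exponential in $n/(m\log(2mH))$. We never identify a factorization, and so avoid this cost. Our results do not subsume [SCM+26], which covers irreversible and marginally stable systems and gives rate $1/T$ after its burn-in. Other recent work studies how the context length [PT26] and multi-step training [SLPM26] affect prediction, rather than state recovery.

For symmetric dynamics, spectral filtering [HSZ17] provides fixed features that suffice for prediction. We ask what the features of *every* good predictor must contain. Symmetric realizations and forward and backward Kalman filters are classical [Wil76, LP15]. The pairing of past and future in Appendix D is the reflection positivity argument [OS73]. Prediction has been related to irreversibility in [EMJ+11], and to the dissipation of a driven system in [SSBC12].

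Our horizon question is one of polynomial approximation. The standard bounds have square-root scaling, both for approximating $a^L$ [NR76] and for Krylov projection of Gramians [SD09]. A cube root occurs in a different Krylov problem in [BCW22]. The extremal problem behind our proofs resembles the mixed equilibrium problems of Padé approximation [GRS92]. The integral identity in our lower bound comes from the $\cos\pi\rho$ theorem [Boa54, Ch. 3]. To our knowledge, the horizon law and the entropy production bound below are new.

## 3 Setting: Reversible Dynamics and Probes

Consider the stationary system

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. Inputs are added in Section 4.2.

**Assumption 1.** The spectral radius of $A$ is less than one. The noises are independent centered Gaussians with covariances $\Sigma_w\succ0$ and $\Sigma_v\succeq I$.

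The bound on $\Sigma_v$ only fixes the units of $y$. We choose state coordinates in which $\mathbb E[x_tx_t^\top]=I$, so that $\|A\|<1$.

**Definition 1.** The *entropy production rate* $\mathrm{ep}$ is the Kullback–Leibler divergence between the laws of $(x_0,x_1)$ and $(x_1,x_0)$. The system is *reversible* if $\mathrm{ep}=0$, or equivalently if $A=A^\top$.

In arbitrary coordinates, reversibility means $A\Sigma_w=\Sigma_wA^\top$. It holds for symmetric dynamics with isotropic process noise, and for sampled overdamped Langevin dynamics in a quadratic potential. It places no restriction on $C$.

**Notation:** We write $\Sigma[z]=\mathbb E[zz^\top]$, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\mathcal O_k$ stacks $C,CA,\dots,CA^{k-1}$. The signal-to-noise ratio enters through $\kappa=\|\Sigma[y_{1:L}]\|$ and $\bar\kappa=\sup_k\|\Sigma[y_{1:k}]\|$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants. For $\epsilon\in[0,1]$ we put

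$$\ell=\min\{H,\log(1/\epsilon)\}.$$

### 3.1 Kalman Filter

The context is $\bar z_t=(y_{t-1},\dots,y_{t-L})$. The Kalman filter run on this context returns $\hat x_t=\mathbb E[x_t\mid\bar z_t]$, which tends to the steady-state estimate as $L\to\infty$. The optimal predictor of $y_{t:t+H-1}$ is $\mathcal O_H\hat x_t=:W_\star\bar z_t$. Its rank is at most $\min\{n,mH\}$.

### 3.2 Auto-regressive Model

A model of width $h$ predicts $y_{t:t+H-1}$ by $G_2G_1\bar z_t$, where $G_1\in\mathbb R^{h\times mL}$ and $G_2\in\mathbb R^{mH\times h}$. Its *excess risk* under the squared loss and its *probe error* are

$$\mathcal E=\mathbb E\|\mathcal O_H\hat x_t-G_2G_1\bar z_t\|^2,\qquad \Delta=\min_{S\in\mathbb R^{n\times h}}\big\|\Sigma[\hat x_t-SG_1\bar z_t]\big\|.$$

To interpret $\Delta$, regress a scalar $\phi^\top x_t$ first on the context and then on the hidden layer. The largest drop in $R^2$, over all $\phi$, equals $\Delta$. In particular $\Delta\le1$.

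## 4 Main Results

**Theorem 1 (Main result – Informal).** *Let $\Delta^\star(L,H,\epsilon)$ be the supremum of the probe error over all reversible systems with $\kappa\le2$ and all models with $\mathcal E\le\epsilon$. For $H\le L/c_0$, up to additive constants,*

$$\log\frac1{\Delta^\star(L,H,\epsilon)}\asymp\sqrt{\frac HL}\,\min\Big\{H,\log\frac1\epsilon\Big\}.$$

*As $L\to\infty$, we have $\Delta^\star(L,H,0)\to0$ if and only if $H/L^{1/3}\to\infty$.*

This follows from Theorems 2, 3 and 5.

### 4.1 Horizon Results

**Theorem 2 (Latent state recovery).** *Suppose Assumption 1 holds, the system is reversible, and $H\le L$. Every model with $\mathcal E\le\epsilon\le1$ satisfies*

$$\Delta\le50\,\kappa\exp\Big(-\frac{\ell}{100}\sqrt{\frac HL}\Big).$$

The proof is in Appendix B. The width is arbitrary, and $n$ may far exceed both $h$ and $mH$. The result also holds for a nonlinear hidden layer with a linear readout, as do Theorems 4 and 5.

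The exponent arises as follows. The proof reduces to finding a polynomial $\beta$, with reversed polynomial $\omega$, such that $\omega^2\lesssim\beta$ on $[0,1]$ and $\beta(a)$ grows rapidly as $a$ moves away from $1$. With degree $2d$, we achieve growth $\exp(cd(1-a)^{1/3})$ by keeping every third coefficient of $(1+\xi+\xi^2)^{3d}$. The next theorem shows that the resulting bound is sharp.

**Theorem 3 (Matching lower bound).** *Let $H\le L/c_0$ and $\epsilon\in[0,1]$. There is an observable reversible system satisfying Assumption 1, with $m=1$ and $\bar\kappa\le2$, and a model of width $H$ with $\mathcal E\le\epsilon$, such that*

$$\Delta\ge c_1\exp\Big(-c_2\,\ell\sqrt{\frac HL}\Big).$$

The proof is in Appendix C. Taking $\epsilon=0$ and $H\le L^{1/3}$ gives an exact minimizer of the population risk whose hidden layer loses a constant amount of $R^2$. More generally, at the optimum, probe error $\delta$ requires a horizon of order $L^{1/3}\log^{2/3}(1/\delta)$, for small $\delta$ and large $L$. When $\epsilon\ge e^{-H}$, the ratio $H/L$ instead sets the Hölder exponent that converts prediction error into state error.

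### 4.2 Inputs and the Steady-State Filter

Now add $Bu_t$ to the dynamics, with $u_t\sim\mathcal N(0,\Sigma_u)$ i.i.d., independent of the noises, and $\Sigma_u\succ0$. As in [SCM+26], the context also contains $u_{t-1},\dots,u_{t-L}$. The state coordinates, reversibility and $\bar\kappa$ continue to refer to the unforced system. We allow $L=\infty$, in which case $\hat x_t$ is the steady-state Kalman estimate.

**Theorem 4 (Collocated inputs).** *Suppose Assumption 1 holds, $A=A^\top$, and $\|A\|\le e^{-1/\tau}$ with $\tau\ge1$. Suppose $B\Sigma_u^{1/2}=C^\top J$ for some matrix $J$. For all $H$ and all $L\le\infty$, every model with $\mathcal E\le\epsilon\le1$ satisfies*

$$\Delta\le24\,\bar\kappa\,(1+\|J\|^2)\exp\Big(-\frac1{20}\min\Big\{\ell,\Big(\frac{H\ell^2}{\tau}\Big)^{1/3}\Big\}\Big).$$

The condition on $B$ says that the actuators act where the sensors measure. At the optimum, the bound decays as $\exp(-H/(20\tau^{1/3}))$. The model thus needs to predict only a vanishing fraction of one relaxation time ahead.

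### 4.3 Irreversible Dynamics

**Theorem 5 (Entropy production bound).** *Suppose Assumption 1 holds and $H>L$. Every model satisfies*

$$\Delta\le2\sqrt{\mathcal E}+2L\cdot\mathrm{ep}.$$

*If the system is reversible, then $\Delta\le\sqrt{\mathcal E}$.*

The proof is in Appendix D. The $R^2$ that an optimal predictor discards is at most twice the entropy produced during one context window. No other property of the system enters.

### 4.4 Statistical Results

Let $(\hat G_1,\hat G_2)$ be a global minimizer of $\sum_{t=1}^T\|y_{t:t+H-1}-G_2G_1\bar z_t\|^2$ on one stationary trajectory, at width $h\ge\min\{n,mH\}$. Norm constraints on the weights are allowed if $W_\star$ remains feasible. The next bound is routine and is included for completeness.

**Proposition 1.** *Suppose Assumption 1 holds, let $\delta\in(0,1)$, and set*

$$\epsilon_T=c\,\bar\kappa^3h(L+H)\,\frac{m(L+H)+\log(1/\delta)}T.$$

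*If $\epsilon_T\le1$, then $\mathcal E\le\epsilon_T$ with probability at least $1-\delta$.*

Theorems 2 and 5 therefore apply to the trained model with $\epsilon=\epsilon_T$. For a reversible system and $H=L+1$, we get $\Delta\le\sqrt{\epsilon_T}$. The sample complexity of state recovery is then polynomial, however small $\sigma_n$ may be.

**Theorem 6 (Minimax lower bounds).** *Let $m\ge2h$. Consider any procedure that maps $T$ consecutive outputs to a first layer of width $h$.*

*(a) Some observable reversible system with $n=1$ and $\bar\kappa\le2$ has $\mathbb E\Delta\ge1/(320\sqrt T)$.*

*(b) For every $\eta\in(0,1]$, some observable system with $n=2$, $\bar\kappa\le3$ and $\mathrm{ep}=\eta$ has $\mathbb E\Delta\ge\eta/20$.*

*Both systems satisfy Assumption 1.*

Proposition 1 and Theorem 6 are proved in Appendix E. Fix $H>L$, $h\ge2$ and $m\ge2h$. Over systems with $n\le h$, $\bar\kappa\le3$ and $\mathrm{ep}\le\eta\le1$, the minimax probe error is therefore $\Theta(T^{-1/2}+\eta)$. Empirical risk minimization attains it.

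## 5 Conclusion & Discussion

Reversibility can replace observability as the reason that a predictor represents the state. At the population optimum, the necessary and sufficient horizon is the cube root of the context length. At finite accuracy the demand is much greater, since a vanishing probe error also requires $H\gg L/\log^2(1/\epsilon)$.

Three limitations remain. Theorem 3 describes what a small excess risk guarantees; we have not shown that the sampling error of empirical risk minimization realizes this worst case. The constants in the exponents are not optimized. Finally, we assume strict stability, and our finite-sample statements are for systems without inputs.

## A Preliminaries

Probe error corresponds to a feature of the context that is correlated with the state but hardly correlated with the next $H$ outputs.

**Lemma 1 (Duality).** *(a) For every model there is a linear functional $f$ of $\bar z_t$, with $\mathbb Ef^2\le1$, such that $b=\mathbb E[x_tf]$ satisfies $\|b\|^2=\Delta$ and $\|\mathcal O_Hb\|^2\le\mathcal E$. This also holds with inputs, and with $G_1\bar z_t$ replaced by any square-integrable function of $\bar z_t$.*

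*(b) Without inputs, let $f$ be a linear functional of $\bar z_t$ with $b=\mathbb E[x_tf]\ne0$. Some model of width $mH$ has $\Delta\ge\|b\|^2/\mathbb Ef^2$ and $\mathcal E\le\|\mathcal O_Hb\|^2/\|b\|^2$.*

*Proof.* (a) Assume $\Delta>0$, since otherwise $f=0$ works. Let $e$ be the residual of the $L^2$ projection of $\hat x_t$ onto the span of the hidden units. Then $\|\Sigma[e]\|=\Delta$. Let $\phi$ be a top unit eigenvector of $\Sigma[e]$ and set $f_0=\phi^\top e/\sqrt\Delta$.

We have $\mathbb Ef_0^2=1$, and $f_0$ is orthogonal to the hidden units. Hence $b:=\mathbb E[\hat x_tf_0]=\sqrt\Delta\,\phi$ and

$$\mathcal O_Hb=\mathbb E[(\mathcal O_H\hat x_t-G_2G_1\bar z_t)f_0].$$

Cauchy–Schwarz gives $\|\mathcal O_Hb\|^2\le\mathcal E$. Let $f$ be the projection of $f_0$ onto the linear functionals of $\bar z_t$. Since $\hat x_t$ is linear in $\bar z_t$, we get $\mathbb E[x_tf]=\mathbb E[\hat x_tf]=b$.

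(b) Take $G_1\bar z_t=\mathcal O_H(\hat x_t-bf/\mathbb Ef^2)$ and $G_2=I$. The hidden layer is uncorrelated with $f$, so $\mathbb E[(\hat x_t-SG_1\bar z_t)f]=b$ for every $S$. Cauchy–Schwarz gives the bound on $\Delta$. Also $\mathcal E=\|\mathcal O_Hb\|^2/\mathbb Ef^2$, and $\mathbb Ef^2\ge\|b\|^2$ because $\Sigma[x_t]=I$. ∎

Without inputs, write the functional in (a) as $f=\sum_{k=1}^L\alpha_k^\top y_{t-k}$. Since $\Sigma[\bar z_t]\succeq I$,

$$b=\sum_{k=1}^LA^kC^\top\alpha_k,\qquad\sum_k\|\alpha_k\|^2\le1.\tag{A.1}$$

From $\mathcal O_k\mathcal O_k^\top\preceq\Sigma[y_{1:k}]$ and $\|A\|\le1$ we also get

$$\|\mathcal O_{2L}\|^2\le2\kappa,\qquad\|\mathcal O_\infty\|^2\le\bar\kappa.\tag{A.2}$$

For a power series $g(a)=\sum_jg_ja^j$ with real vector coefficients, $\|g\|^2=\sum_j\|g_j\|^2$ denotes the squared Hardy norm. It equals the mean of $\|g(a)\|^2$ on the unit circle.

## B Latent State Recovery (Proofs of Theorems 2 and 4)

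### B.1 The polynomial

**Lemma 2.** *For every integer $d\ge1$ there is a real polynomial $\beta$ of degree at most $2d$ such that, with $\omega(a)=a^{2d}\beta(1/a)$:*

*(i) $\beta$ has no zeros in the closed unit disc, and $|\beta|\le27^d$ there.*

*(ii) For $a\in[0,1]$ and $\xi=\big(\frac{1-a}{1+a}\big)^{1/3}$, we have $\omega(a)^2\le4\beta(a)$ and $\beta(a)\ge\frac14e^{d\xi}$.*

*Proof.* Let $F(\xi)=1+\xi+\xi^2=(1-\xi^3)/(1-\xi)$ and $\varpi=e^{2\pi i/3}$. Define $P$ by

$$P(\xi^3)=\tfrac13\big(F(\xi)^{3d}+F(\varpi\xi)^{3d}+F(\varpi^2\xi)^{3d}\big).$$

Thus $P$ collects every third coefficient of $F^{3d}$. It is monic of degree $2d$, and its coefficients are nonnegative with sum at most $27^d$. Set

$$\beta(a)=\Big(\frac{1+a}2\Big)^{2d}P\Big(\frac{1-a}{1+a}\Big).$$

Since $|1\pm a|\le2$ on the disc, $|\beta|\le27^d$ there. With $\xi$ as in (ii),

$$\beta(a)=\frac{P(\xi^3)}{(1+\xi^3)^{2d}},\qquad\omega(a)=\frac{P(-\xi^3)}{(1+\xi^3)^{2d}}.\tag{B.1}$$

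*The negative axis.* For $\xi\ge0$, put $E(\xi)=F(e^{i\pi/3}\xi)=(1+\xi^3)/(1-e^{i\pi/3}\xi)$. Then

$$3P(-\xi^3)=F(-\xi)^{3d}+2\operatorname{Re}E(\xi)^{3d},\qquad F(-\xi)^2\le|E(\xi)|^2=(1+\xi)(1+\xi^3).\tag{B.2}$$

As $\xi$ runs over $[0,\infty)$, the argument of $E$ increases from $0$ towards $2\pi/3$. At the points where $3d\arg E=k\pi$, for $k=0,\dots,2d-1$, the sign of $P(-\xi^3)$ is $(-1)^k$. The sign is positive for large $\xi$. So all $2d$ zeros of $P$ are negative reals.

On the closed disc minus $\{-1\}$ we have $\operatorname{Re}\frac{1-a}{1+a}\ge0$, and $\beta(-1)=1$. This proves (i).

*The positive axis.* For $0\le\xi<1$ we have $3P(\xi^3)=F(\xi)^{3d}(1+2\operatorname{Re}\varphi^{3d})$, where $\varphi=(1-\xi)/(1-\varpi\xi)$. With $s=\sqrt3\,\xi/(1-\xi)$,

$$\log\frac1\varphi=\log(1+se^{-i\pi/6})=\int_0^s\frac{du}{u+e^{i\pi/6}}.$$

The integrand has argument in $[-\pi/6,0]$. Hence $\varphi^{3d}=e^{-\zeta}$ with $\operatorname{Re}\zeta\ge\sqrt3\,|\operatorname{Im}\zeta|$. If $\operatorname{Re}\varphi^{3d}<0$, then $|\operatorname{Im}\zeta|>\pi/2$, so $|\varphi^{3d}|\le e^{-\sqrt3\pi/2}<1/8$. It follows that

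$$P(\xi^3)\ge\tfrac14F(\xi)^{3d}\quad\text{on }[0,1].\tag{B.3}$$

*Conclusion.* Expanding shows that $F(\xi)^3-(1+\xi)^3(1+\xi^3)=3\xi^2+5\xi^3+3\xi^4\ge0$. So (B.1)–(B.3) give

$$\omega(a)^2\le\Big(\frac{(1+\xi)^3}{1+\xi^3}\Big)^d\le4\beta(a).$$

For $\xi\in[0,1]$, the middle term is at least $(1+\xi)^{2d}\ge e^{d\xi}$. ∎

### B.2 An observability inequality

**Lemma 3.** *Let $M$ be symmetric with $0\preceq M\preceq\varrho I$, where $\varrho=(1-\xi_0^3)/(1+\xi_0^3)$ and $\xi_0\in(0,1)$. For a matrix $V$, define $\Lambda g=\sum_jM^jVg_j$. Let $b=\Lambda p$ with $\|p\|<\infty$, and let $d\ge1$. Assume that*

- *$\|\Lambda g\|^2\le\Gamma\|g\|^2$ whenever $\deg g\le\deg p$, where $\deg p$ may be infinite;*
- *$\sum_{j<2d}\|V^\top M^jb\|^2\le\epsilon$.*

*Then*

$$\|b\|^2\le e^{-d\xi_0}\big(16\,\Gamma\|p\|^2+8\cdot27^d\|p\|\sqrt\epsilon\big).$$

*Proof.* By Lemma 2(i), $\omega$ has degree $2d$ and all its zeros lie in the open disc. Interpolating $\beta p$ at these zeros gives

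$$\beta p=q+\omega g,\qquad\deg q<2d,\quad\deg g\le\deg p,\quad\|g\|<\infty.$$

On the unit circle $\bar\beta=a^{-2d}\omega$, so $|\omega/\beta|=1$. The inner product of $\omega g/\beta$ and $q/\beta$ is the mean of $(a^{2d}\bar q)^\top g/\beta$. This mean is zero, because $a^{2d}\bar q$ agrees on the circle with a polynomial that vanishes at the origin. Therefore $\|p\|^2=\|q/\beta\|^2+\|g\|^2$, which gives

$$\|g\|\le\|p\|,\qquad\|q\|\le27^d\|p\|.$$

Applying $\Lambda$ yields $\beta(M)b=\Lambda q+\omega(M)\Lambda g$. We take the inner product with $b$. The second assumption gives $b^\top\Lambda q\le\|q\|\sqrt\epsilon$. Since $\omega(M)^2\preceq4\beta(M)$,

$$b^\top\omega(M)\Lambda g\le\tfrac18\|\omega(M)b\|^2+2\|\Lambda g\|^2\le\tfrac12b^\top\beta(M)b+2\Gamma\|p\|^2.$$

Thus $b^\top\beta(M)b\le4\Gamma\|p\|^2+2\cdot27^d\|p\|\sqrt\epsilon$. Finally, $\beta(M)\succeq\frac14e^{d\xi_0}I$ by Lemma 2(ii). ∎

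### B.3 Finalizing the proofs

In both proofs, when $\ell\ge7$, we take

$$d=\lfloor\ell/7\rfloor,\qquad s=2\lfloor H/(4d)\rfloor,\qquad V=\mathcal O_s^\top.$$

Then $27^d\sqrt\epsilon\le1$ and $H/(4d)\le s\le H/(2d)$. Since $s$ is even and $A$ is symmetric, $A^s\succeq0$. Let $b$ be given by Lemma 1(a). If $M=\theta A^s$ with $0<\theta\le1$, then

$$\sum_{j<2d}\|V^\top M^jb\|^2\le\|\mathcal O_{2ds}b\|^2\le\|\mathcal O_Hb\|^2\le\epsilon.$$

This verifies the second assumption of Lemma 3.

*Proof of Theorem 2.* If $\ell<7$, the claim follows from $\Delta\le1\le\kappa$. Otherwise set $\xi_0=\frac17\sqrt{H/L}$, define $\varrho$ as in Lemma 3, and take $M=\varrho A^s$.

Group the sum (A.1) into blocks of length $s$. This gives $b=\Lambda p$ for a polynomial $p$ of degree at most $N=\lfloor L/s\rfloor\le4dL/H$, with

$$\|p\|^2\le\varrho^{-2N}\le e^{6N\xi_0^3}\le e^{d\xi_0/2}.$$

Since $s(N+1)\le2L$, (A.2) allows $\Gamma=2\kappa$. Lemma 3 gives $\Delta\le40\kappa e^{-d\xi_0/2}$. The theorem follows from $d\xi_0/2\ge\frac{\ell}{98}\sqrt{H/L}-\frac1{14}$. ∎

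*Proof of Theorem 4.* Write $y_t$ as the unforced output $y_t^0$ plus a linear function of past inputs. The functional from Lemma 1(a) becomes

$$f=\sum_{k\ge1}\big(\alpha_k^\top y^0_{t-k}+\tilde\alpha_k^\top\Sigma_u^{-1/2}u_{t-k}\big),\qquad\|\alpha\|^2+\|\tilde\alpha\|^2\le\mathbb Ef^2\le1.$$

With $\alpha_0=0$, we obtain $b=\sum_{k\ge0}A^kC^\top(\alpha_k+J\tilde\alpha_{k+1})$. The coefficients have squared norm at most $1+\|J\|^2$. If $\ell<7$, the claim now follows from (A.2).

Otherwise apply Lemma 3 with $M=A^s$, $\varrho=e^{-s/\tau}$ and $\Gamma=\bar\kappa$. This gives $\Delta\le24\bar\kappa(1+\|J\|^2)e^{-d\xi_0}$, where

$$\xi_0^3=\tanh\frac s{2\tau}\ge0.46\min\Big\{1,\frac s\tau\Big\}\ge0.46\min\Big\{1,\frac H{\ell\tau}\Big\}.$$

Since $d\ge\ell/14$ and $0.46^{1/3}/14>1/20$, the theorem follows. ∎

## C Horizon Lower Bound (Proof of Theorem 3)

The decay rates of the hard system are spaced like the cubes. For $k\ge2$ let

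$$\mathcal R=\{1^3,2^3,\dots,k^3\}\cup\{2,3,4\},\qquad n=|\mathcal R|=k+3.$$

The three extra points prevent a loss that is polynomial in $k$. Throughout, $r$ and $r'$ range over $\mathcal R$.

### C.1 The nodes

**Lemma 4.** *Uniformly in $k$, for all $u\ge0$ and $r\in\mathcal R$,*

$$\prod_{r'}\Big(1+\frac u{r'}\Big)\le e^{13u^{1/3}},\qquad\prod_{r'\ne r}\frac{(r-r')^2}{r'(r+r')}\ge c_3r^2.$$

*Proof.* We use the classical integrals

$$\int_0^\infty\log(1+s^{-3})\,ds=\frac{2\pi}{\sqrt3},\qquad\int_0^\infty\log|1-s^{-3}|\,ds=\frac\pi{\sqrt3}.$$

In the logarithm of the first product, the cubes contribute at most $(2\pi/\sqrt3)u^{1/3}$. The other three points contribute at most $3\log(1+u)\le9u^{1/3}$.

For the second product, let $\Psi(s)=2\log|1-s^{-3}|-\log(1+s^{-3})$, so that $\int_0^\infty\Psi=0$. On $(0,1)$, $\Psi$ is decreasing and at most $3\log(1/s)$. On $(1,\infty)$ it is increasing and negative. For $r=i^3$, the other cubes therefore contribute

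$$\sum_{j\le k,\ j\ne i}\Psi(j/i)\ \ge\ i\int_{1/i}^\infty\Psi\ =\ -i\int_0^{1/i}\Psi\ \ge\ -3-\log r$$

to the logarithm. Each $r'\in\{2,3,4\}$ contributes a factor of at least $r/80$. This proves the claim when $r$ is a cube. For $r\in\{2,3,4\}$, all factors are positive and the factor at $r'=j^3$ is $1-O(j^{-3})$. The product is therefore bounded below. ∎

Let $D\ge1$ be an absolute constant fixed below, and let $c_0=16D$. Set

$$k=\max\{2,\lceil\ell\rceil\},\qquad K=\max\{1,4k\sqrt{DH/L}\},\qquad\eta=\frac D{LK^2},$$

$$\lambda_r=\eta(K^3+r),\qquad a_r=1-\lambda_r.$$

Then $k\le2H$ and $\eta Hk^2\le1/16$. Together with $H\le L/(16D)$, these give $\eta k^3\le1/8$ and $\eta K^3\le1/8$. So $a_r\in[1/2,1)$.

Define

$$\pi_r=\prod_{r'\ne r}|a_r-a_{r'}|,\qquad\gamma_r=\prod_{r'\ne r}(\lambda_r+\lambda_{r'}),\qquad Z=\eta^{n-1}\prod_rr=24\,\eta^{k+2}(k!)^3.$$

Since $\lambda_r+\lambda_{r'}\le\eta(r+r')(1+2K^3/r')$, Lemma 4 gives $\gamma_r\le e^{17K}\eta^{n-1}\prod_{r'\ne r}(r+r')$. Applying both parts of Lemma 4 again,

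$$\gamma_r\le Ze^{17K+13r^{1/3}},\qquad\frac{\pi_r^2}{\gamma_r}\ge c_3\,rZe^{-17K}.\tag{C.1}$$

### C.2 The discarded feature

Consider

$$\Phi(a)=\sum_r\frac1{5\sqrt r}\cdot\frac{\sqrt{1-a_r^2}}{1-a_ra}\prod_{r'\ne r}\frac{a-a_{r'}}{1-a_{r'}a}.$$

Apart from its weight, each summand is a normalized reproducing kernel times a Blaschke product, and has Hardy norm one. Since $\sum_rr^{-1/2}<5$, we have $\|\Phi\|\le1$.

The sign of $\Phi(a_r)$ is that of $\prod_{r'\ne r}(a_r-a_{r'})$. Using $1-a_ra_{r'}\le\lambda_r+\lambda_{r'}$ and (C.1),

$$\sqrt{1-a_r^2}\,|\Phi(a_r)|\ \ge\ \frac{\pi_r}{5\sqrt r\,\gamma_r}\ \ge\ \frac{\sqrt{c_3}}5e^{-24\max\{K,r^{1/3}\}}.$$

Let $p$ be the Taylor polynomial of $\Phi$ of degree $L-1$. Then $\|p\|\le1$, and by Cauchy–Schwarz,

$$\sqrt{1-a_r^2}\,|\Phi(a_r)-p(a_r)|\le a_r^L\le e^{-D(K+r/K^2)}\le e^{-D\max\{K,r^{1/3}\}}.$$

Fix $D\ge24$ with $e^{24-D}\le\sqrt{c_3}/10$. The truncation error is then at most half of the lower bound above. So $p(a_r)$ has the sign of $\Phi(a_r)$. Using $a_r\ge1/2$ and $1-a_r^2\le2\lambda_r$,

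$$|a_rp(a_r)|\ge\frac{\pi_r}{30\,\gamma_r\sqrt{r\lambda_r}}.\tag{C.2}$$

### C.3 Finalizing the proof

Let $\vartheta=c_4e^{-19K}$, where $c_4$ is a sufficiently small absolute constant. Set

$$\mu=\vartheta Z\sqrt\eta,\qquad\nu_r=\frac\mu{\pi_r|a_rp(a_r)|}.$$

Take $A=\operatorname{diag}(a_r)$, $\Sigma_w=I-A^2$, $C=(\sqrt{\nu_r})_r$ and $\Sigma_v=1$. This system is reversible. It is observable because the $a_r$ are distinct and every $\nu_r$ is positive.

*Signal-to-noise ratio.* By (C.1), (C.2) and $\lambda_r\ge\eta r$,

$$\frac{\nu_r}{\lambda_r}\le\frac{30\,\vartheta e^{17K}}{c_3\,r}.$$

Since $\sum_r1/r<3$, a small $c_4$ gives $\sum_r\nu_r/\lambda_r\le1/2$. Bounding the spectral density of $y$ then gives

$$\bar\kappa\le1+\sum_r\nu_r\frac{1+a_r}{1-a_r}\le2.$$

*Correlation with the state.* Let $f=\sum_{j<L}p_jy_{t-1-j}$, so that $\mathbb Ef^2\le2$. The vector $b=\mathbb E[x_tf]$ has entries $b_r=\sqrt{\nu_r}\,a_rp(a_r)$. By (C.1) and (C.2) at $r=1$, and for small $c_4$,

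$$\|b\|^2\ge b_1^2\ge\frac\mu{30\,\gamma_1\sqrt{\lambda_1}}\ge\frac{\vartheta e^{-17K-13}}{30\sqrt{2K^3}}\ge\vartheta^2.$$

*Correlation with the future.* By the choice of signs,

$$CA^jb=\mu\sum_r\frac{a_r^j}{\prod_{r'\ne r}(a_r-a_{r'})}.$$

The sum is a divided difference of $a^j$ of order $k+2$. It vanishes for $j\le k+1$, so $\mathcal O_Hb=0$ when $\ell=H$. In general, the mean value theorem bounds it by $H^{k+2}/(k+2)!$ for $j<H$. Hence

$$\|\mathcal O_Hb\|\le\sqrt H\,\mu\,\frac{H^{k+2}}{(k+2)!}\le24\,\vartheta(\eta H)^{5/2}(\eta Hk^2)^k\le\vartheta\,16^{-k}.$$

When $\ell=\log(1/\epsilon)$, this gives $\|\mathcal O_Hb\|^2\le\epsilon\vartheta^2$.

In both cases, Lemma 1(b) provides a model of width $H$ with $\mathcal E\le\epsilon$ and $\Delta\ge\vartheta^2/2=\frac12c_4^2e^{-38K}$. Since $K\le3+4\ell\sqrt{DH/L}$, the theorem follows. ∎

## D Entropy Production (Proof of Theorem 5)

Take $f$ and $b$ as in (A.1), and assume $f\ne0$, since otherwise $\Delta=0$. Reflect $f$ about time $t$:

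$$f^+=\sum_{k=1}^L\alpha_k^\top y_{t+k},\qquad b^+=\mathbb E[x_tf^+]=\sum_{k=1}^L(A^\top)^kC^\top\alpha_k.$$

Since $L<H$,

$$b^\top b^+=\sum_k\alpha_k^\top CA^kb\le\|\mathcal O_Hb\|\le\sqrt{\mathcal E}.$$

In the reversible case $b^+=b$, which gives $\Delta\le\sqrt{\mathcal E}$.

In general $\|b\|^2\le2b^\top b^++\|b-b^+\|^2$, so it remains to bound the last term. The paths $(x_t,x_{t+1},\dots,x_{t+L})$ and $(x_t,x_{t-1},\dots,x_{t-L})$ are stationary Markov chains. By the chain rule, the divergence between their laws is $L\cdot\mathrm{ep}$. The pairs $(x_t,f^+)$ and $(x_t,f)$ are obtained from these paths through the same channel, so their divergence is no larger.

Given $x_t$, the variables $f^+$ and $f$ are Gaussian with means $x_t^\top b^+$ and $x_t^\top b$. The conditional variance of $f$ is at most one. The formula for the divergence between Gaussians therefore gives

$$L\cdot\mathrm{ep}\ge\tfrac12\mathbb E\big(x_t^\top(b^+-b)\big)^2=\tfrac12\|b^+-b\|^2.\qquad∎$$

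## E Statistical Results (Proofs of Proposition 1 and Theorem 6)

### E.1 Excess risk

Let $\zeta_t=(y_{t:t+H-1},\bar z_t)$, and let $\hat\Sigma$ be its empirical second moment. For a unit vector $\phi$, the Gaussian vector $g=(\phi^\top\zeta_t)_{t\le T}$ has covariance $Q$ with $\operatorname{tr}Q\le T\bar\kappa$ and $\|Q\|\le(L+H)\bar\kappa$. The second bound holds because $\phi$ acts as a filter of length $L+H$, whose gain is at most $\sqrt{L+H}$.

By [LM00, Lemma 1], with probability at least $1-2e^{-u}$,

$$\big|\|g\|^2-\operatorname{tr}Q\big|\le2\|Q\|_F\sqrt u+2\|Q\|u.$$

Use $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$ and a union bound over a $1/4$-net of size $9^{m(L+H)}$. If $c$ is large enough and $\epsilon_T\le1$, then with probability at least $1-\delta$,

$$\chi^2:=\|\hat\Sigma-\Sigma[\zeta_t]\|^2\le\frac{\epsilon_T}{64h\bar\kappa}.$$

On this event, the empirical second moment of $\bar z_t$ dominates $\frac12\Sigma[\bar z_t]$. Let

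$$N=\frac1T\sum_t(y_{t:t+H-1}-W_\star\bar z_t)\bar z_t^\top\Sigma[\bar z_t]^{-1/2}.$$

This matrix has mean zero. Since $\Sigma[\bar z_t]\succeq I$, we have $\|W_\star\|^2\le\bar\kappa$, and so $\|N\|^2\le2\bar\kappa\chi^2$.

The matrix $U=(\hat G_2\hat G_1-W_\star)\Sigma[\bar z_t]^{1/2}$ has rank at most $2h$, and $\|U\|_F^2=\mathcal E$. Comparing the empirical losses of $\hat G_2\hat G_1$ and $W_\star$ gives

$$\tfrac12\|U\|_F^2\le2\langle U,N\rangle\le2\sqrt{2h}\,\|U\|_F\|N\|.$$

Hence $\mathcal E\le64h\bar\kappa\chi^2\le\epsilon_T$. ∎

### E.2 Minimax lower bounds

Each part uses a family of $m$ systems. In system $i$, only output channel $i$ depends on the state. One coordinate of $\hat x_t$ then equals $\psi_i^\top\bar z_t$, with $\psi_i$ supported on that channel. The vectors $\psi_i$ are orthogonal and have a common norm $\psi$.

Let $d_i\in[0,1]$ be the squared distance from $\psi_i/\psi$ to the row space of $G_1$. Since $\Sigma[\bar z_t]\succeq I$, system $i$ has $\Delta\ge\psi^2d_i$. Orthogonality gives $\sum_id_i\ge m-h\ge m/2$. Suppose that the law of the data under each system is within total variation $\upsilon$ of one common law. Averaging under that law shows that, for some $i$,

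$$\mathbb E_i\Delta\ge\psi^2\big(\tfrac12-\upsilon\big).\tag{E.1}$$

(a) Take $A=1/2$, $\Sigma_w=3/4$, $C=\theta e_i$ and $\Sigma_v=I$, with $\theta^2=1/(5\sqrt T)$. The data covariance has $T$ eigenvalues in $[1,1+3\theta^2]$, and the rest equal one. Its divergence from white noise is at most $T(3\theta^2)^2/4=0.09$. Pinsker's inequality gives $\upsilon\le1/4$. Moreover $\bar\kappa\le2$ and $\psi\ge\|\mathbb E[\bar z_tx_t]\|/2\ge\theta/4$. So (E.1) gives $\mathbb E_i\Delta\ge\theta^2/64=1/(320\sqrt T)$.

(b) Let $\gamma^2=\eta/(1+\eta)$, and take

$$A=\begin{pmatrix}0&0\\\gamma&0\end{pmatrix},\qquad\Sigma_w=I-AA^\top,\qquad C=e_i\,(1\ \ \theta),\qquad\Sigma_v=2I-e_ie_i^\top.$$

The pairs $(x_0^{(1)},x_1^{(2)})$ and $(x_1^{(1)},x_0^{(2)})$ are independent and have correlations $\gamma$ and $0$. Time reversal swaps them, so $\mathrm{ep}=\gamma^2/(1-\gamma^2)=\eta$.

At $\theta=0$, the output is white noise with covariance $2I$ for every $i$, and $\hat x_t^{(2)}=\frac\gamma2y^{(i)}_{t-1}$. Thus $\upsilon=0$, $\bar\kappa=2$, and the right side of (E.1) equals $\gamma^2/8\ge\eta/16$.

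For $\theta\ne0$ the system is observable. At fixed $T$, the quantities $\psi$, $\upsilon$ and $\bar\kappa$ are continuous in $\theta$. A small nonzero $\theta$ therefore gives $\bar\kappa\le3$ and $\mathbb E_i\Delta\ge\eta/20$ for some $i$. ∎
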